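\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\oneb}{\mathbf{1}}
\newcommand{\IP}[2]{\langle #1 , #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short and Elementary Proof that Array Code Matrices
Define Ramanujan Bigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note has two objectives.
The first is to give a short proof of the theorem of Burnwal, Sinha and
Vidyasagar that lists the singular values of the array code matrix $B(q,l)$,
for every prime $q$ and every $l \geq 2$, and shows that it defines a
Ramanujan bigraph.
The columns of $B = B(q,l)$ are lines in a plane, and the difference of two
parallel lines is an eigenvector of $BB^\top$.
This single observation yields all cases of the theorem, with multiplicities.
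The second objective is to compare the argument with earlier methods.
It needs neither block matrix computations nor characters, and it applies
unchanged to every finite affine plane.
\end{abstract}

\section{Introduction}\label{sec:Intro}

The expansion of a biregular bipartite graph is governed by the second
singular value of its biadjacency matrix.
Ramanujan bigraphs are those for which this value meets the asymptotically
optimal bound (see Section \ref{sec:Review}).
In the regular case, explicit families of fixed degree go back to
Lubotzky, Phillips and Sarnak \cite{LPS} and Margulis \cite{Margulis}.
Unbalanced families of fixed degrees are constructed by Evra, Feigon,
Maurischat and Parzanchevski \cite{EFMP}.
All of these rest on deep arithmetic.
When the degrees may grow with the graph, as in the application to matrix
completion \cite{BV}, elementary constructions become possible.
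The main theorem of Burnwal, Sinha and Vidyasagar \cite[Theorem 3]{BSV}
provides such a family, based on the ``array code'' matrices of coding theory.

The present note has two goals.
\begin{enumerate}
\item {\bf [A short proof of the full theorem]}
We prove \cite[Theorem 3]{BSV} by writing down a basis of eigenvectors with
entries $0, \pm 1$.
The basis does not depend on the number $l$ of block columns.
Hence one calculation covers the three ranges of $l$ that are treated
separately in \cite{BSV}.
\item {\bf [Comparison with earlier methods]}
We describe the other routes to this spectrum, and identify the steps in them
that can be dispensed with.
The orthogonality relation that we use is classical in design theory
\cite{Bose}, and differences of parallel lines are known eigenvectors for the
graphs of nets \cite{AGLY}.
Our contribution is to observe that they prove the whole theorem once each
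direction is given a multiplicity, which may be zero or greater than one.
\end{enumerate}

\subsection{Organization of paper}

Section \ref{sec:Review} fixes the terminology.
Section \ref{sec:Main} contains the theorem and its proof, and does not rely
on any cited result.
Earlier methods are discussed in Section \ref{sec:Earlier}, and the extension
to arbitrary affine planes is given in Section \ref{sec:Further}.

\section{Review of Ramanujan Bigraphs and the Affine Plane}\label{sec:Review}

A matrix $B \in \{0,1\}^{n_r \times n_c}$ is the \textbf{biadjacency matrix}
of a bipartite graph whose vertices are its rows and columns.
The graph is \textbf{$(d_r,d_c)$-biregular} if all row sums equal $d_r$ and
all column sums equal $d_c$.
In that case the all-ones vector $\oneb$ satisfies
$BB^\top \oneb = d_r d_c \oneb$.
The matrices $B$ and $B^\top$ have the same $\min\{n_r,n_c\}$ singular values
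$\sigma_1 \geq \sigma_2 \geq \cdots$.
The nonzero ones are the square roots of the nonzero eigenvalues of $BB^\top$.

\begin{definition}
A $(d_r,d_c)$-biregular graph is a \textbf{Ramanujan bigraph} if
\[
\sigma_2 \leq \sqrt{d_r-1} + \sqrt{d_c-1} .
\]
A symmetric $0$--$1$ matrix with row sums $d$ defines a
\textbf{Ramanujan graph} if its eigenvalues, apart from one copy of $d$, have
magnitude at most $2\sqrt{d-1}$.
\end{definition}

These are the notions used in \cite{BSV}; stricter ones are studied in
\cite{EFMP}.

Let $q$ be a prime.
The \textbf{lines} of the plane $\Fq^2$ are the sets $y = sx+b$, of
\textbf{slope} $s \in \Fq$, and the sets $x = b$, of slope $\infty$.
There are $q+1$ slopes, and the $q$ lines of each slope partition the plane
into sets of $q$ points.
Two lines of different slopes meet in exactly one point, since their
equations form a nonsingular linear system over $\Fq$.
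We identify a line with its real indicator vector, so that
$\IP{L}{M} = |L \cap M|$.

\section{The Singular Values of Array Code Matrices}\label{sec:Main}

Array code matrices originate in \cite{Fan}.
Let $P$ be the $q \times q$ cyclic shift, indexed by $\Fq$, whose $(y,b)$
entry is $1$ if $b = y-1$ and $0$ otherwise.
The matrix studied in \cite{BSV} is the $q^2 \times lq$ block matrix
\[
B = B(q,l) = \big[ \, P^{xj} \, \big]_{0 \leq x < q , \; 0 \leq j < l} .
\]
Its row sums are $l$ and its column sums are $q$.
The entry in row $y$ of block row $x$ and column $b$ of block column $j$
equals $1$ exactly when $y = jx+b$ in $\Fq$.
In other words, \textit{the rows of $B$ are the points of $\Fq^2$, and its
columns are lines.}
Each line of slope $s$ occurs $m_s$ times as a column, where
\begin{equation}\label{eq:m}
m_s = \# \{ j : 0 \leq j < l , \; j \equiv s \bmod q \} \quad (s \in \Fq) ,
\qquad m_\infty = 0 .
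\end{equation}

\begin{theorem}\label{thm:main}
(See \cite[Theorem 3]{BSV}.)
Let $q$ be a prime, let $l \geq 2$, and let $k \in \{0,\ldots,q-1\}$ be the
remainder of $l$ modulo $q$.
Then $\sqrt{ql}$ is a simple singular value of $B$, and the others are as
follows.
\begin{enumerate}
\item For $l \leq q$, they are $\sqrt{q}$ with multiplicity $l(q-1)$,
and $0$ with multiplicity $l-1$.
\item For $l \geq q$, they are $0$ with multiplicity $q-1$, together with
\begin{enumerate}
\item $\sqrt{l}$ with multiplicity $q(q-1)$, if $k = 0$;
\item $\sqrt{l+q-k}$ with multiplicity $k(q-1)$, and $\sqrt{l-k}$ with
multiplicity $(q-k)(q-1)$, if $k \neq 0$.
\end{enumerate}
\end{enumerate}
In all cases $B$, and hence also $B^\top$, defines a Ramanujan bigraph.
\end{theorem}

\begin{proof}
Let $L$ and $L'$ be distinct lines of the same slope $s$.
\textit{Any other line either meets each of them once or misses both, and is
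therefore orthogonal to $L-L'$.}
Thus only the $m_s$ copies of $L$ and of $L'$ contribute to the sum
\begin{equation}\label{eq:key}
BB^\top (L-L') = \sum_{\text{columns } M} \IP{M}{L-L'} \, M
= q m_s \, (L-L') .
\end{equation}
Fixing $L'$ and varying $L$ gives $q-1$ eigenvectors for each slope, which are
independent because parallel lines are disjoint.
Those of different slopes are orthogonal, by the sentence in italics, and all
are orthogonal to the eigenvector $\oneb$.
As $1 + (q+1)(q-1) = q^2$, we have found a basis.
So the spectrum of $BB^\top$ is
\begin{equation}\label{eq:spec}
ql \text{ once, and } q m_s \text{ repeated $q-1$ times for each slope } s .
\end{equation}

It remains to substitute \eqref{eq:m}.
The number $q m_s$ equals $l+q-k$ for $k$ slopes, $l-k$ for $q-k$ slopes, and
$0$ for the slope $\infty$.
This is Item 2.
When $l \leq q$, the same list says that $q m_s$ equals $q$ for $l$ slopes
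and $0$ for the rest.
Since $B$ then has $lq$ singular values, of which $1 + l(q-1)$ are nonzero,
we get Item 1.
Finally, $q m_s \leq q \lceil l/q \rceil \leq l+q-1$.
Because $(l-1)(q-1) \geq 1$, this is smaller than both $ql$ and
$(\sqrt{l-1} + \sqrt{q-1})^2$.
Hence $\sqrt{ql}$ is simple and the Ramanujan bound holds.
\end{proof}

In \cite[Corollary 1]{BSV}, the square matrix $B(q,q)$ is also regarded as the
adjacency matrix of a graph.
This calls for a small correction: for odd $q$ the diagonal block $P$ is not
symmetric, so the columns must first be reordered.

\begin{corollary}
Let $A$ be obtained from $B(q,q)$ by moving each column $(j,b)$ to position
$(j,-b)$.
Then $A$ defines a $q$-regular Ramanujan graph with $q^2$ vertices and $q$
loops, a loop counting once towards the degree.
Its eigenvalues are $q$ once, $0$ with multiplicity $q-1$, and
$\pm\sqrt{q}$ with multiplicity $q(q-1)/2$ each.
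\end{corollary}

\begin{proof}
The entry of $A$ at $((x,y),(j,b))$ is $1$ exactly when $y+b = xj$.
So $A$ is symmetric, $A \oneb = q \oneb$, and $A^2 = BB^\top$.
Theorem \ref{thm:main} now gives the eigenvalues up to sign.
The equation $2y = x^2$ has $q$ solutions in $\Fq^2$ (also for $q=2$), so
there are $q$ loops and the trace is $q$.
Hence $\sqrt{q}$ and $-\sqrt{q}$ occur equally often.
Lastly, $\sqrt{q} \leq 2\sqrt{q-1}$.
\end{proof}

\section{Some Earlier Methods}\label{sec:Earlier}

To our knowledge, the only earlier proof of Theorem \ref{thm:main} for all $l$
is the one in \cite{BSV}.
Special cases, however, are known under other names.
We review three approaches and compare each with the proof above.

\subsection{The Burnwal--Sinha--Vidyasagar Proof}

In \cite{BSV}, the $lq \times lq$ Gram matrix of the columns is computed block
by block, by summing powers of $P$.
For $l \leq q$, subtracting the all-ones matrix leaves a direct sum of
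Laplacians of complete graphs, and the rank-one term is then restored.
For $l > q$ the remainder is no longer block diagonal.
Two further cases are considered, according to whether $q$ divides $l$, and
the eigenvalues are inferred from a description of the repeating blocks.

The cases arise because repeated columns enlarge the Gram matrix and change
its pattern.
In \eqref{eq:key}, repeating a block column changes only the scalar $m_s$.
No entry of $B^\top B$ or $BB^\top$ has to be found, and no auxiliary matrix
has to be diagonalized.

\subsection{Characters and Circulants}

The bipartite graph of $B(q,q)$ is the Wenger graph $W_1(q)$.
Cioab\u{a}, Lazebnik and Li \cite{CLL} find the spectra of all Wenger graphs
by passing to an abelian Cayley graph.
Smarandache and Flanagan \cite[Corollary 2]{SF} reduce the spectral problem
for any array of $q \times q$ circulants to that for $q$ smaller Hermitian
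matrices, one for each $q$-th root of unity.

Either technique can be adapted to give a short proof of \eqref{eq:spec}.
With the first, one checks that $BB^\top$ commutes with translations, and
invokes the basis of characters $\omega^{ux+vy}$, where
$\omega = e^{2\pi i/q}$.
One then evaluates the sums $\sum_{j<l} \sum_{t \in \Fq} \omega^{t(u+jv)}$,
and counts the pairs $(u,v)$ that give each value.
Our proof replaces these steps by the intersection count \eqref{eq:key}.
The group of translations is not used even implicitly, as
Section \ref{sec:Further} shows.

\subsection{Lattice Designs and Nets}

This is the earlier work closest to our argument.
For $l \leq q$, the columns of $B$ form a net, known in statistics as a square
lattice design.
The efficiency factors of these designs are classical
(see \cite{BMM} and \cite[Section 5.1]{BCN}), and knowing them is equivalent
to Item 1 of Theorem \ref{thm:main}.
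The splitting of the zero-sum functions on $\Fq^2$ into $q+1$ orthogonal
spaces of ``contrasts,'' one for each slope, is a standard part of the theory
of factorial designs \cite{Bose}.
Also, for $l \leq q$, the matrix $BB^\top - lI$ is the adjacency matrix of a
strongly regular graph, and differences of parallel lines appear as
eigenvectors of such graphs in \cite{AGLY}, for example.

For $l > q$ the columns repeat and no longer form a net, so these statements
about nets do not include Item 2.
Verifying \eqref{eq:key} directly covers both items, and requires no facts
about designs or strongly regular graphs.

\section{Further Analysis of the Construction}\label{sec:Further}

An \textbf{affine plane of order $q \geq 2$} is a set of $q^2$ points with
$q+1$ partitions, called parallel classes, into lines of $q$ points, such that
lines of different classes meet exactly once.
The plane $\Fq^2$ is an example for every prime power $q$, but the definition
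involves no group or field.

\begin{theorem}\label{thm:plane}
Assign an integer $m_s \geq 0$ to each parallel class $s$ of an affine plane
of order $q$, and suppose that $l = \sum_s m_s \geq 2$.
Let $B$ have as its columns $m_s$ copies of every line of class $s$, for each
$s$.
Then the spectrum of $BB^\top$ is given by \eqref{eq:spec}.
Consequently $B$ defines a Ramanujan bigraph if and only if
\[
q \max_s m_s \leq \big( \sqrt{l-1} + \sqrt{q-1} \big)^2 ,
\]
and this holds whenever $\max_s m_s \leq \lceil l/q \rceil$.
\end{theorem}

\begin{proof}
The matrix $B$ has row sums $l$ and column sums $q$.
The derivation of \eqref{eq:spec} used only this and the defining properties
of an affine plane.
It follows that $\sigma_2^2 = q \max_s m_s$, which gives the criterion.
The last assertion is the inequality that ends the proof of
Theorem \ref{thm:main}.
\end{proof}

\section{Conclusions}

The whole spectrum of $B(q,l)$ follows from the fact that two parallel lines
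have intersections of the same size with any third line.
This also explains the form of Theorem \ref{thm:main}.
The multiplicities in Item 2 are multiples of $q-1$ because each slope
contributes $q-1$ eigenvectors.
Two values appear when $q$ does not divide $l$ because $k$ slopes are used
once more than the other finite slopes.
The $q-1$ zeros that persist for all $l \geq q$ come from the vertical lines,
which the array code never uses.

\end{document}
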